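\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fr}{\mathrm{F}}

\title{The critical dimension for inference on\\ boundary constrained parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
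Lee, Bhattacharya and Subba Rao showed that, in fixed dimension, an estimator subject to $b$ sign constraints is asymptotically a mixture of point masses and truncated skew-normal distributions, with one component for each of the $2^b$ faces of the parameter space. We determine how fast the dimension $p$ may grow with the sample size $n$ for this description to remain correct. For smooth losses and independent, identically distributed observations, which may be discrete, it holds whenever $p=o(n^{1/2})$, uniformly in the position of the parameter relative to the boundary. The approximation is simultaneous over the faces; in particular, the sum of the errors in the $2^b$ mixture weights tends to zero. The range is exact, since the weights are wrong for a correctly specified exponential family when $p$ is of order $n^{1/2}$. In the same family the first order expansion selects the wrong face, with probability tending to one, as soon as $b\geq n^{1/3}\log n$. We apply the result to the conditional quasi log-likelihood ratio test and to Poisson graphical models with $o(n^{1/4})$ nodes.

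\noindent\emph{Some key words:} Active set, Increasing dimension, Lindeberg method, Quasi log-likelihood ratio test.
\end{abstract}

\section{Introduction}

Estimators restricted by inequalities have been studied since \citet{chernoff}. Near the boundary they are not approximately normal, and the set of constraints that bind is itself random. In many models the number of constraints is large. The conditional Poisson model of \citet{besag} on $d$ nodes, for example, has $d(d-1)/2$ interaction parameters, each restricted in sign. It is therefore natural to ask how many constraints the classical approximations can accommodate.

In fixed dimension the limit is a projected Gaussian vector; see \citet{selfliang}, \citet{geyer} and \citet{andrews}. Its decomposition over the faces of an orthant goes back to \citet{kudo}. Our starting point is \citet{lee}, who consider $p$ parameters, those in a set $B$ of size $b$ being nonnegative. Their Theorems 2.2 and 2.3 can be summarised as
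\begin{equation}\label{eq:lee}
\sqrt n(\hth-\theta_0)=\Pi(S)+o_p(1),\qquad \Pi(S)\stackrel{\rm D}{\to}\sum_{C\subseteq B}\pi_CP^C .
\end{equation}
Here $S$ is the standardised score and $\Pi$ solves a quadratic programme. The component $P^C$ is carried by the face on which exactly the constrained coordinates in $C$ are positive, and its marginals are point masses, truncated skew-normals and skew-normals. The dimension is fixed, and the limit is derived for $\theta_{0,B}=0$.

Work on growing dimension falls into two strands. The first has no constraints. There the condition $p^2/n\to0$ is familiar from \citet{portnoy} and, up to a logarithm, \citet{heshao}. Normal approximations are available for nonlinear statistics over convex sets \citep{shaozhang,cai}, and for sums over convex sets \citep{zhilova}, over polyhedra \citep{cckk} and in Wasserstein distance \citep{zhai,bonis}. Bounds over convex sets treat one face at a time, and say little when each of $2^b$ faces has exponentially small probability. Wasserstein couplings can treat all sign patterns of a sum together, as in \citet{cds}, but only if the coupled vectors are close enough to have the same signs.

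The second strand retains the constraints. \citet{han} analyse likelihood ratio tests when the data are exactly Gaussian. \citet{yu} and \citet{fry} test a constrained parameter of fixed dimension in the presence of a high-dimensional nuisance parameter. We know of no result that gives the range of dimensions in which the full mixture in \eqref{eq:lee} is valid.

Our contributions are as follows. In Section \ref{sec:main} we show that the mixture is valid for $p=o(n^{1/2})$, in a distance that controls the law of the selected face in total variation. The bound is nonasymptotic and uniform in $\theta_0$. In Section \ref{sec:sharp} we show that this range cannot be enlarged. We also show that $\sqrt n(\hth-\theta_0)$ and $\Pi(S)$ can lie on different faces throughout the range $n^{1/3}\log n\le b=o(n^{1/2})$. The theorem therefore cannot be obtained by sharpening the two steps of \eqref{eq:lee} separately. Section \ref{sec:lr} treats the quasi log-likelihood ratio test, and Section \ref{sec:ex} verifies the assumptions for regression and graphical models. The proofs are in the appendices.

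\section{The sampling properties of the estimator when the number of constraints grows}

\subsection{Notation and preliminary results}

Let $X,X_1,\ldots,X_n$ be independent and identically distributed, and let $\cL_N(\theta)=N^{-1}\sum_{i\le N}\ell(\theta;X_i)$. The parameter space is $\cC=\R_+^b\times\R^{p-b}$ with $1\le b\le p$, and we put $B=\{1,\ldots,b\}$ and $U=\{b+1,\ldots,p\}$. The model and the population parameter $\theta_0\in\cC$ may depend on $n$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\Fr$ for the Frobenius norm, and $\|Y\|_{L^q}=(\E\|Y\|^q)^{1/q}$. Define
\[
W=\E\nabla^2\ell(\theta_0;X),\quad V=\operatorname{var}\nabla\ell(\theta_0;X),\quad
\bar p=p+\log n,\quad \delta=(\bar p/n)^{1/2},\quad \eps=\bar p/n^{1/2}.
\]
For a constant $K\ge1$, let $\Theta_0=\{\theta\in\cC:\|\theta-\theta_0\|\le1/(K\bar p^{1/2})\}$.

\begin{assumption}\label{as}
The loss is twice continuously differentiable on a neighbourhood of $\Theta_0$, and the following hold.
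\begin{itemize}
\item[(a)] $\E\nabla\ell(\theta_0;X)=0$, the eigenvalues of $W$ and $V$ lie in $[1/K,K]$, and $\|u^\top\nabla\ell(\theta_0;X)\|_{L^6}\le K$ for all unit vectors $u$.
\item[(b)] $\|\nabla^2\ell(\theta;X)u\|_{L^6}\le Kp^{1/2}$ for all $\theta\in\Theta_0$ and all unit vectors $u$.
\item[(c)] For each integer $N\in[n/2,n]$, the following event $\cE_N$ has probability at least $1-Kn^{-3}$: $\|\nabla\cL_N(\theta_0)\|\le K\delta$, $\|\nabla^2\cL_N(\theta_0)-W\|\le K\delta$, and $\nabla^2\cL_N$ is $K$-Lipschitz on $\Theta_0$.
\end{itemize}
\end{assumption}

The estimator $\hth$ minimises $\cL_n$ over a set $\Theta$ with $\Theta_0\subseteq\Theta\subseteq\cC$. Its face is $\hC=\{j\in B:\hth_j>0\}$. With $\xi=-\sqrt n(\theta_{0,B},0_U)$, let
\[
\Pi(x)=\operatorname*{arg\,min}_{y\in\xi+\cC}\big(\tfrac12y^\top Wy-y^\top V^{1/2}x\big),\qquad C(x)=\{j\in B:\Pi_j(x)>\xi_j\}.
\]
The standardised score is $S=n^{-1/2}\sum_{i\le n}\eta_i$, where $\eta_i=-V^{-1/2}\nabla\ell(\theta_0;X_i)$. Let $G\sim N(0,I_p)$ and $\pi_C=\pr\{C(G)=C\}$. When $\xi=0$, the law of $\Pi(G)$ is the mixture in \eqref{eq:lee}. For general $\xi$ it is, after scaling, the mixture of shifted skew-normals proposed as an approximation in Section 2.4 of \citet{lee}.

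Let $\mathcal G$ be the class of functions $g(C,y)\in[0,1]$, defined for $C\subseteq B$ and $y\in\R^p$, that are $1$-Lipschitz in $y$. No relation is imposed between different $C$. We measure the error by
\[
D_n=\sup_{g\in\mathcal G}\big|\E g\{\hC,\sqrt n(\hth-\theta_0)\}-\E g\{C(G),\Pi(G)\}\big| .
\]

\subsection{The mixture approximation}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{as} holds and $\eps=(p+\log n)/n^{1/2}\le1/2$. Then
\[
D_n\le c\,\eps\log^{3/2}(1/\eps)+\pr(\hth\notin\Theta_0),
\]
where $c$ depends only on $K$. If the loss is convex on $\cC$, the last term may be omitted.
\end{theorem}

The logarithm is that of $1/\eps$ rather than $n$, so the first term vanishes however slowly $p/n^{1/2}$ tends to zero.

\begin{corollary}\label{cor:main}
Suppose Assumption \ref{as} holds with $K$ fixed, and that the loss is convex or $\pr(\hth\in\Theta_0)\to1$. If $p=o(n^{1/2})$, then
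\begin{equation}\label{eq:weights}
\sum_{C\subseteq B}\big|\pr(\hC=C)-\pi_C\big|\to0 .
\end{equation}
Moreover, $G$ can be constructed on an extension of the probability space so that
\[
\pr\{\hC=C(G)\}\to1,\qquad \|\sqrt n(\hth-\theta_0)-\Pi(G)\|=o_p(1).
\]
\end{corollary}

\begin{remark}\rm
No density or Cram\'er condition is imposed, and $V$ need not equal $W$. On the other hand, \citet{lee} assume only a quadratic approximation and a central limit theorem, which allows dependent data. We use independence throughout.
\end{remark}

We give some intuition for the proof. With high probability $\sqrt n(\hth-\theta_0)=\Pi(T)$ exactly, where $T$ is $S$ plus a nonlinear remainder. We keep the remainder, write $T$ as a martingale, and replace its increments one at a time by Gaussian vectors. As in \citet{bolthausen}, the Gaussian increments already inserted provide the smoothing. For the last $p$ increments this smoothing is narrower than the length of a single increment. However, the face depends locally on only $k$ linear forms, where $k$ is the number of constraints about to switch, and the replacement can be made in $k$ dimensions. A penalty subtracted from the test function pays for the points at which $k$ is large, and its expectation is needed only under the Gaussian law.

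\subsection{Sharpness of the range}\label{sec:sharp}

Let $b$ be even, and let $a\in\R^b$ have half its entries equal to $b^{-1/2}$ and half equal to $-b^{-1/2}$. Let $Z\sim N(0,I_p)$, let $\omega$ be an independent random sign, and set $X=(\omega a+(1+\omega/2)^{1/2}Z_B,\ Z_U)$. The exponential family generated by $X$ has the convex negative log-likelihood
\begin{equation}\label{eq:family}
\ell(\theta;x)=\tfrac12\|\theta\|^2+\log\cosh\big(a^\top\theta_B+\tfrac14\|\theta_B\|^2\big)-\theta^\top x .
\end{equation}

\begin{theorem}\label{thm:sharp}
The model \eqref{eq:family}, with $\theta_0=0$ and $\Theta=\cC$, satisfies Assumption \ref{as} with an absolute constant $K$.
\begin{itemize}
\item[(i)] If $b/n^{1/2}\to\kappa\in(0,\infty)$, then $\liminf_n\sum_C|\pr(\hC=C)-\pi_C|>0$.
\item[(ii)] If $n^{1/3}\log n\le b=O(n^{1/2})$, then $\pr\{\hC=C(S)\}\to0$.
\end{itemize}
\end{theorem}

If $p/n^{1/2}$ does not tend to zero, part (i) applies along a subsequence with some $b\le p$. Hence \eqref{eq:weights} holds for all convex losses satisfying Assumption \ref{as} with bounded $K$ \emph{if and only if} $p=o(n^{1/2})$. Part (ii) shows that $G$ in Corollary \ref{cor:main} cannot be replaced by the score $S$.

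\section{The quasi log-likelihood ratio test}\label{sec:lr}

Consider $H_0:\theta_B=0$ against $\theta_B\ge0$, with statistic
$LR=2n\{\min_{\theta_B=0}\cL_n(\theta)-\min_{\theta\in\cC}\cL_n(\theta)\}$.
Its Gaussian counterpart is
\[
\Lambda^2=\Pi_B(G)^\top W_{B|U}\Pi_B(G),\qquad W_{B|U}=W_{BB}-W_{BU}W_{UU}^{-1}W_{UB}.
\]
The conditional test of \citet[Section 4]{lee} uses a different critical value on each face, so it requires an approximation on all faces together.

\begin{corollary}\label{cor:lr}
Suppose the loss is convex, Assumption \ref{as} holds with $K$ fixed, $\theta_{0,B}=0$ and $p=o(n^{1/2})$. Then
\[
\sum_{C\subseteq B}\ \sup_{t\ge0}\big|\pr(\hC=C,\ LR>t)-\pr\{C(G)=C,\ \Lambda^2>t\}\big|\to0 .
\]
\end{corollary}

For $C\ne\emptyset$, let $t_C$ be the upper $\alpha$ quantile of $\Lambda^2$ given $C(G)=C$. The corollary and \eqref{eq:weights} give
$\sum_{C\ne\emptyset}\pr(\hC=C)\,|\pr(LR>t_C\mid\hC=C)-\alpha|\to0$.
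Thus the conditional level is correct on all nonempty faces outside a collection of vanishing probability. Taking the same $t$ on every face covers the unconditional test. These critical values use the population $W$ and $V$; we do not study their estimation.

\section{Examples}\label{sec:ex}

In \emph{sign constrained regression}, $X=(y,x)$ and $\ell(\theta;X)=\rho(y,x^\top\theta)$. Suppose that $\rho(y,\cdot)$ is convex with uniformly bounded second and third derivatives, and that $x$ and $\rho'(y,x^\top\theta_0)$ have bounded sub-Gaussian norms. Suppose also that the score has mean zero and that the eigenvalues of $W$ and $V$ are bounded away from zero. This covers nonnegative least squares and logistic regression, whether or not they are correctly specified.

In the \emph{Poisson graphical model} of \citet[Section 5]{lee}, now with $d$ nodes, $X=(X^1,\ldots,X^d)$. Given the other nodes, $X^v$ is Poisson with log mean
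\[
x_v^\top\theta=\alpha_v-\sum_{w\ne v}\phi_{vw}(X^w-\mu_w),\qquad \phi_{vw}=\phi_{wv}\ge0,
\]
and $\ell(\theta;X)=\sum_v\{\exp(x_v^\top\theta)-X^vx_v^\top\theta\}$. Centring at the true means $\mu_w$ only reparametrises the intercepts, and changes neither $\widehat\phi$ nor $LR$. Suppose that the null hypothesis $\phi=0$ holds, with the $\mu_v$ bounded away from zero and infinity.

\begin{proposition}\label{prop:ex}
In both examples, if $\eps\le1$, then Assumption \ref{as} holds with $K$ depending only on the stated bounds.
\end{proposition}

For the graphical model $p=d(d+1)/2$, so Corollaries \ref{cor:main} and \ref{cor:lr} apply when $d=o(n^{1/4})$.

\appendix

\section{Background results from optimisation}

Throughout the appendices, $\lesssim$ hides constants depending only on $K$. In proving upper bounds we may assume that $\eps$ is smaller than a constant depending on $K$, so that $n$ and $\bar p$ are large. Since $\log n=2\log\bar p+2\log(1/\eps)$,
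\begin{equation}\label{eq:log}
\bar p^{-1/6}\log n\lesssim\log(1/\eps).
\end{equation}

We use the normal map parametrisation of \citet{robinson}. Let $\lambda(x)=W\Pi(x)-V^{1/2}x$ be the Lagrange multiplier and put $z(x)=\Pi(x)-\xi-\lambda(x)$. Write $z^F$ for $z$ with the coordinates outside $F$ set to zero. The optimality conditions are $\lambda_U=0$, $\lambda_B\ge0$ and $(\Pi_j-\xi_j)\lambda_j=0$. They show that $x\mapsto z(x)$ is a bijection of $\R^p$, with
\begin{equation}\label{eq:normal}
V^{1/2}x=W(\xi+z^F)+z-z^F,\qquad \Pi(x)=\xi+z^F,\qquad F=U\cup\{j\in B:z_j>0\}.
\end{equation}
In particular $C(x)=\{j\in B:z_j(x)>0\}$. For $C\subseteq B$ and $F=C\cup U$, let $M_C$ be the inverse of the linear map $a\mapsto V^{-1/2}(Wa^F+a-a^F)$. Put $L=5K^{5/2}$.

\begin{lemma}\label{lem:geo}
\begin{itemize}
\item[(i)] The maps $\Pi$ and $z$ are $L$-Lipschitz, and $\|M_C\|\le L$.
\item[(ii)] Let $C,J\subseteq B$. Let $P$ be the orthogonal projection onto the span of the rows of $M_C$ indexed by $J$, let $Q=I-P$, and let
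\[
O=\{z:z_j>0\text{ for }j\in C\setminus J,\ z_j<0\text{ for }j\in B\setminus(C\cup J)\}.
\]
If $z(x)$ and $z(x)+M_CQv$ belong to $O$, then
\[
z(x+Qv)=z(x)+M_CQv,\qquad \Pi(x+Qv)=\Pi(x)+(M_CQv)^{C\cup U},
\]
and $z_J(\cdot)$ and $C(\cdot)$ take the same values at $x$ and $x+Qv$.
\item[(iii)] $\pr\{|z_j(G)|\le t\}\le Lt$ for $j\in B$ and $t>0$.
\end{itemize}
Parts (i) and (ii) remain true if $V^{1/2}$ is replaced by $V^{1/2}\Omega^{1/2}$, where $\Omega$ is symmetric with eigenvalues in $[1/2,2]$.
\end{lemma}

\begin{proof}
As functions of $w=V^{1/2}x$, the map $\Pi$ is $K$-Lipschitz by strong convexity, and so $\lambda$ is $(K^2+1)$-Lipschitz. Also $M_C$ is the derivative of $z$ where its signs are given by $C$. This proves (i).

For (ii), the vector $a=M_CQv$ has $a_J=0$. Hence $z(x)$ and $z(x)+a$ give the same set $F$ in \eqref{eq:normal}, and $a^F=a^{C\cup U}$. The claims follow by substituting $z(x)+a$ in \eqref{eq:normal}. Both arguments use only that $V^{1/2}$ is invertible with norm at most $(2K)^{1/2}$.

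For (iii), change $w_j$ alone, by an amount $h$, and let $y$ and $\mu$ be the resulting changes in $\Pi$ and $\lambda$. Complementarity gives $y_k\mu_k\le0$ for every $k$, and $(Wy)_k=\mu_k$ for $k\ne j$. Hence
\[
(Wy)_j^2\le W_{jj}\,y^\top Wy\le Ky_j(Wy)_j .
\]
It follows that $|h|=|(Wy)_j-\mu_j|\le K(|y_j|+|\mu_j|)=K|y_j-\mu_j|$, and $y_j-\mu_j$ is the change in $z_j$. Given the other coordinates of $w=V^{1/2}G$, the event in (iii) therefore confines $w_j$ to an interval of length $2Kt$. The conditional variance of $w_j$ is at least $1/K$, which gives the bound.
\end{proof}

\section{Auxiliary results}

Write $\sigma_q=(q/n)^{1/2}$. In this appendix $Z$ and $Z'$ are standard normal vectors, independent of everything else. Call a random vector $\zeta\in\R^p$ \emph{regular} if $\E\zeta=0$ and $\|u^\top\zeta\|_{L^6}\le K^{3/2}+1$ for all unit $u$.

The first lemma makes one replacement. The chi-square comparison follows \citet{zhai}, and the truncation at the smoothing scale follows \citet{bonis}.

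\begin{lemma}\label{lem:step}
Let $3\le q\le2n$, let $P$ be an orthogonal projection of rank $k$, and let $Q=I-P$. Let $\zeta$ be regular and $\beta=\|\E\zeta\zeta^\top-I\|_\Fr$. There is a random vector $\zeta'$ with
\begin{equation}\label{eq:zeta}
\E\zeta'=0,\qquad \E\|\zeta-\zeta'\|^2\lesssim p\min\{1,(p/q)^2\}
\end{equation}
and $P\zeta'=P\zeta$ that has the following property. If $F:\R^p\to[-2,2]$ is measurable and $2L$-Lipschitz along the range of $Q$, then
\[
\big|\E F(\sigma_{q-1}Z+n^{-1/2}\zeta')-\E F(\sigma_qZ)\big|\lesssim k^{3/4}q^{-3/2}+(k/q)^3+\beta/q+\varrho_q,
\]
where $\varrho_q=n^{-1/2}\{p^{3/4}/q+(p/q)^{5/2}\}\one(q>p)$.
\end{lemma}

\begin{proof}
Put $l=q-1$, $\sigma=\sigma_l$, $A_1=\{\|P\zeta\|^2>l\}$ and $A_2=\{\|\zeta\|^2>l\}$. The sixth moments give $\pr(A_1)\lesssim(k/l)^3$ and $\pr(A_2)\lesssim(p/l)^3$. Define
\[
\zeta'=P\zeta+QZ'\quad(q\le p),\qquad \zeta'=\zeta-Q\zeta\one_{A_2}+\E(Q\zeta\one_{A_2})\quad(q>p).
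\]
Then \eqref{eq:zeta} holds, because $\E\|\zeta\|^2\one_{A_2}\le l^{-2}\E\|\zeta\|^6$. For the remaining claim we may assume $k\le l$.

We first work in a dimension $d\le l$. Let $\chi$ satisfy $\|\chi\|\le3l^{1/2}$ and $\|u^\top\chi\|_{L^3}\lesssim\|u\|$. We claim that, for bounded $h$,
\begin{multline}\label{eq:chi}
|\E h(Z+l^{-1/2}\chi)-\E h(Z+l^{-1/2}Z')|\\
\lesssim\|h(Z)\|_{L^2}\big(l^{-1/2}\|\E\chi\|+l^{-1}\|\E\chi\chi^\top-I\|_\Fr+d^{3/4}l^{-3/2}\big).
\end{multline}
The density of $Z+Y$ relative to $Z$ is $z\mapsto\E\exp(Y^\top z-\|Y\|^2/2)$. Two such densities, for independent $Y$ and $Y'$, have Gaussian inner product $\E\exp(Y^\top Y')$. Their squared $L^2$ distance is therefore $\sum_{j\ge1}\|\E Y^{\otimes j}-\E Y'^{\otimes j}\|_\Fr^2/j!$. Moreover $\|\E Y^{\otimes j}\|_\Fr^2=\E(Y^\top\widetilde Y)^j$ for an independent copy $\widetilde Y$. For $Y=l^{-1/2}\chi$ we have $|Y^\top\widetilde Y|\le9$, so
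\[
\sum_{j\ge3}\E(Y^\top\widetilde Y)^j/j!\lesssim\E|Y^\top\widetilde Y|^3\lesssim d^{3/2}l^{-3}.
\]
For $Y'=l^{-1/2}Z'$ the same sum equals $(1-l^{-2})^{-d/2}-1-d/(2l^2)\lesssim d^2l^{-4}\le d^{3/2}l^{-3}$. The Cauchy--Schwarz inequality now gives \eqref{eq:chi}.

Apply \eqref{eq:chi} on the range of $P$ with $\chi=P\zeta\one_{A_1^c}$. By H\"older's inequality, $\|\E\chi\|\lesssim(k/l)^{5/2}$ and $\|\E\chi\chi^\top-P\|_\Fr\lesssim\beta+k^{1/2}(k/l)^2$. Removing the truncation costs $O\{\pr(A_1)\}$. This proves the lemma, without $\varrho_q$, for functions of $Pv$ alone. It also settles the case $q\le p$. There the two $Q$-components have the same law and are independent of the $P$-components, so they can be integrated out.

For $q>p$, write $F=F_1+F_2$ with $F_1(v)=\E F(Pv+\sigma QZ)$. The function $F_1$ has just been treated. We have $|F_2|\le4$, and $\|F_2(\sigma Z)\|_{L^2}\lesssim\sigma$ by the Gaussian Poincar\'e inequality. Apply \eqref{eq:chi} to $F_2(\sigma\,\cdot)$ in dimension $p$, with $\chi=\zeta'-P\zeta\one_{A_1}$, again at a cost $O\{\pr(A_1)\}$. As before $\|\E\chi\|\lesssim(k/l)^{5/2}$. Outside $A_2$, the difference $\chi-\zeta$ is a constant of norm $O\{(p/l)^{5/2}\}$. H\"older's inequality therefore gives $\|\E\chi\chi^\top-I\|_\Fr\lesssim\beta+p^{1/2}(p/l)^2$. The new terms are $\sigma(p^{5/2}l^{-3}+p^{3/4}l^{-3/2})\lesssim\varrho_q$.
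\end{proof}

The next result is the core of the argument. Like the technique of \citet{patarin}, it proves a one-sided inequality so that unfavourable outcomes need only be measured under the reference law.

\begin{proposition}\label{prop:mart}
Let $\zeta_1,\ldots,\zeta_n$ be adapted to a filtration $(\cF_i)$. Suppose that, given $\cF_{i-1}$, the vector $\zeta_i$ is regular with covariance $V_i$. Let $\Omega_i$ be symmetric $\cF_{i-1}$-measurable matrices with eigenvalues in $[1/2,2]$, and let $\Omega_0=I$. Put $T=t_0+n^{-1/2}\sum_i\zeta_i$ with $t_0$ nonrandom. If $g(C,y)\in[0,1]$ is $L$-Lipschitz in $y$, then
\begin{multline*}
|\E g\{C(T),T\}-\E g\{C(G),G\}|\\
\lesssim\eps\log^{3/2}(1/\eps)+\|t_0\|+\sum_{i=1}^n\E\Big(\frac{\|V_i-\Omega_i\|_\Fr}{n-i+1}+\|\Omega_i-\Omega_{i-1}\|_\Fr\Big).
\end{multline*}
\end{proposition}

\begin{proof}
\emph{Step 1: the penalty.} Let $c_1\ge1$ be a constant to be fixed in Step 3, and let $q_0=\lceil4c_1^2\rceil$. For $q_0\le q\le n+q_0$ define
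\begin{gather*}
r_q=32L\sigma_q(\log q)^{1/2},\qquad a_q=\max(1,\eps q^{1/2}),\qquad w_q=q^{-3/2}a_q^{-1/4},\\
\nu_q(z)=\sum_{j\in B}\frac{r_q^2}{\max(|z_j|,r_q)^2},\qquad H_q=3\nu_{q_0}+c_1\sum_{q_0<s\le q}w_s\nu_s .
\end{gather*}
Thus $\nu_q$ is a soft count of the constraints that are about to switch. Note that $w_q\ge q^{-13/8}$ and that the coefficients in $H_q$ sum to at most $4$. Also $\nu_s\ge(r_s/r_q)^2\nu_q\ge\nu_q/4$ for $q/2\le s\le q$. Treating $q\le2q_0$ and $q>2q_0$ separately, we obtain
\begin{equation}\label{eq:Hlow}
H_q\ge q^{-5/8}\nu_q/8 .
\end{equation}
Set
\begin{gather*}
f_q(x,y)=g\{C(x),y\}-2+2\exp[-H_q\{z(x)\}],\\
\Psi_q(x,y;\Omega)=\max\big\{0,\ \E f_q(x+\sigma_q\Omega^{1/2}Z,\ y+\sigma_q\Omega^{1/2}Z)\big\}.
\end{gather*}

In Steps 2 and 3 we fix $x$, $y$, $\Omega$ and $q$. By a linear change of variables and the last sentence of Lemma \ref{lem:geo}, we may take $\Omega=I$ and drop it from the notation. This changes the Lipschitz constant of $g$, the moment bound and $\beta$ by factors of at most $2$, which affects only the constants in Lemma \ref{lem:step}. Write
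\[
r=r_q,\quad v^\circ=\sigma_qZ,\quad m=\E z(x+v^\circ),\quad d_j=\max(|m_j|,r),\quad \nu=\nu_q(m)=\sum_{j\in B}r^2/d_j^2 .
\]
Let $M=M_C$ for $C=\{j\in B:m_j>0\}$; Lemma \ref{lem:geo}(ii) will be used with this $C$. Gaussian concentration gives
\begin{equation}\label{eq:conc}
\pr\{|z_j(x+v^\circ)-m_j|>d_j/8\}\le2q^{-8d_j^2/r^2}\le q^{-3}r^2/d_j^2 .
\end{equation}
The same bound holds for $\pr\{|(MQv^\circ)_j|>d_j/8\}$, for any orthogonal projection $Q$. By Markov's inequality, with probability at least $1-2q^{-3}$ the indices $j$ for which the event in \eqref{eq:conc} occurs contribute at most $\nu/2$ to $\nu$. Hence
\begin{equation}\label{eq:count}
\pr[\nu_q\{z(x+v^\circ)\}\ge\nu/3]\ge7/8 .
\end{equation}

\emph{Step 2: the last level.} We show that
\begin{equation}\label{eq:last}
\Psi_{q_0}(x,y)\le g\{C(x),y\}+2L\sigma_{q_0}p^{1/2}.
\end{equation}
Let $q=q_0$. If $\nu<1$, then $d_j=|m_j|$ for every $j\in B$. Lemma \ref{lem:geo}(ii) with $J=\emptyset$, applied at $x+v^\circ$ to the vector $-v^\circ$, then shows that $C(x+v^\circ)=C(x)$ with probability at least $1-2\nu q^{-3}$. So in all cases $\pr\{C(x+v^\circ)\ne C(x)\}\le\min(1,\nu)$. By \eqref{eq:count}, the expectation of $2-2\exp[-H_{q_0}\{z(x+v^\circ)\}]$ is at least $\frac74(1-e^{-\nu})\ge\min(1,\nu)$. This proves \eqref{eq:last}.

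\emph{Step 3: one replacement.} Let $q>q_0$ and let $\zeta$ be regular, with $\beta=\|\E\zeta\zeta^\top-I\|_\Fr$. Using independent randomisation, we construct $\zeta'$ satisfying \eqref{eq:zeta} and
\begin{equation}\label{eq:one}
\Psi_q(x,y)-\E\Psi_{q-1}(x+n^{-1/2}\zeta,\ y+n^{-1/2}\zeta')\lesssim\beta/q+\varrho_q+\eps^{3/4}q^{-9/8}\one(q>\eps^{-2}).
\end{equation}
The implicit constants in this step do not depend on $c_1$. If $\Psi_q(x,y)=0$, take $\zeta'=\zeta$. Otherwise $\E\exp[-H_q\{z(x+v^\circ)\}]>1/2$, and the event in \eqref{eq:count} contributes at least $3/8$ to this expectation. This has two consequences. By \eqref{eq:Hlow}, $\exp(-q^{-5/8}\nu/24)\ge3/8$, so
\begin{equation}\label{eq:nu}
\nu\le24q^{5/8}.
\end{equation}
Since $e^{-H_{q-1}}-e^{-H_q}\ge c_1w_q\nu_qe^{-H_q}$, we also have
\begin{equation}\label{eq:gain}
\E f_{q-1}(x+v^\circ,y+v^\circ)\ge\Psi_q(x,y)+c_1w_q\nu/4 .
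\end{equation}
We show that this gain pays for the replacement.

Draw $J\subseteq B$ by including each $j$ independently with probability $\gamma_j=\min(1,16r^2/d_j^2)$. Let $k=|J|$, and take $P$, $Q$ and $O$ from Lemma \ref{lem:geo}(ii). For $j\notin J$ we have $d_j=|m_j|$. Hence $O$ contains the box $\mathcal B_t=\{z:|z_j-m_j|\le td_j\text{ for all }j\in B\}$ for each $t<1$. Given $J$, take $\zeta'$ from Lemma \ref{lem:step} and put
\[
v=\sigma_{q-1}Z+n^{-1/2}\zeta,\qquad v'=\sigma_{q-1}Z+n^{-1/2}\zeta',\qquad u=v-v^\circ .
\]
Let $\mathcal A$ be the event that, for every $j\in B$, each of
\[
|z_j(x+v^\circ)-m_j|,\qquad|(MQv^\circ)_j|,\qquad|(MQu)_j|,\qquad L\|Pu\|
\]
is at most $d_j/8$. The one-dimensional projections of $u$ have $L^6$ norm $O(n^{-1/2})$, and $nr^2\ge q$. Thus \eqref{eq:conc} and Markov's inequality give
\[
\pr(\mathcal A^c\mid J)\lesssim\nu q^{-3}+\sum_{j\in B}(nd_j^2)^{-3}+\{k/(nr^2)\}^3\lesssim\nu q^{-3}+(k/q)^3 .
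\]
On $\mathcal A$ we have $z(x+v^\circ+Pu)\in\mathcal B_{2/8}$. Adding $Qu$ and using Lemma \ref{lem:geo}(ii) gives $z(x+v)\in\mathcal B_{3/8}$. Next, $z(x+v)-MQv\in\mathcal B_{5/8}$, so the lemma applies again to $-Qv$. It shows that $z_J(\cdot)$ and $C(\cdot)$ agree at $x+v$ and at $x+Pv=x+Pv'$. In the same way they agree at $x+v^\circ$ and $x+Pv^\circ$.

The penalty can also be expressed through the coordinates in $J$. We have $e^{-H_{q-1}(z)}=\prod_{j\in B}\psi(z_j)$, where $0\le1-\psi(t)\le\min\{1,4r^2/\max(|t|,r)^2\}$. On $\mathcal B_{1/2}$ this gives $1-\psi(z_j)\le\gamma_j$. Let $\psi_j=\{1-(1-\psi)/\gamma_j\}_+$, which takes values in $[0,1]$. Then $\psi(z_j)=1-\gamma_j+\gamma_j\psi_j(z_j)$ on the box, so
\[
e^{-H_{q-1}(z)}=\E\prod_{j\in J}\psi_j(z_j)\qquad(z\in\mathcal B_{1/2}).
\]
Define
\[
F_J(s)=g\{C(x+Ps),y+s\}-2+2\prod_{j\in J}\psi_j\{z_j(x+Ps)\}.
\]
Since $v$ and $v^\circ$ are independent of $J$, the last two paragraphs give
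\begin{align*}
\E f_{q-1}(x+v,y+v')&=\E F_J(v')+O\{\pr(\mathcal A^c)\},\\
\E f_{q-1}(x+v^\circ,y+v^\circ)&=\E F_J(v^\circ)+O\{\pr(\mathcal A^c)\}.
\end{align*}
Lemma \ref{lem:step} applies to $F_J$, conditionally on $J$. The two left-hand sides therefore differ by at most a constant times
\[
q^{-3/2}\E k^{3/4}+q^{-3}(\E k^3+\nu)+\beta/q+\varrho_q .
\]
Here $\E k\le16\nu$, and $\E k^3\lesssim\nu+\nu^3\lesssim\nu q^{5/4}$ by \eqref{eq:nu}. As $k$ is an integer, $k^{3/4}\le ka_q^{-1/4}+a_q^{3/4}\one(a_q>1)$. The difference is thus at most $c_2w_q\nu$ plus a multiple of the right-hand side of \eqref{eq:one}, where $c_2$ depends only on $K$. Fix $c_1=\max(1,4c_2)$. Then \eqref{eq:gain} proves \eqref{eq:one}, because the expectation in \eqref{eq:one} is at least $\E f_{q-1}(x+v,y+v')$.

\emph{Step 4: summation.} Start from $x_0=y_0=t_0$. At time $i$, condition on the past, including the earlier randomisations, and apply Step 3 at $(x_{i-1},y_{i-1})$ with $q=n+q_0-i+1$ and $\Omega=\Omega_i$. Put $x_i=x_{i-1}+n^{-1/2}\zeta_i$ and $y_i=y_{i-1}+n^{-1/2}\zeta_i'$. By Pinsker's inequality, changing $\Omega_{i-1}$ to $\Omega_i$ changes $\Psi_q$ by $O(\|\Omega_i-\Omega_{i-1}\|_\Fr)$. By \eqref{eq:log}, the last two terms of \eqref{eq:one} sum to $O\{\eps\log(1/\eps)\}$.

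At the end $x_n=T$. The $\zeta_i-\zeta_i'$ are martingale differences, so \eqref{eq:zeta} gives $\E\|x_n-y_n\|^2\lesssim p^2/n$. By \eqref{eq:last},
\[
\E\Psi_{q_0}(x_n,y_n;\Omega_n)\le\E g\{C(T),T\}+O(\eps).
\]
At the start, Pinsker's inequality gives
\[
\Psi_{n+q_0}(t_0,t_0;I)\ge\E g\{C(G),G\}-2\E H_{n+q_0}\{z(G)\}-O(\|t_0\|+\eps).
\]
Lemma \ref{lem:geo}(iii) gives $\E\nu_q\{z(G)\}\le2Lpr_q$, and so
\[
\E H_{n+q_0}\{z(G)\}\lesssim\eps\sum_{q\ge2}q^{-1}(\log q)^{1/2}a_q^{-1/4}\lesssim\eps\log^{3/2}(1/\eps).
\]
Together these bound $\E g\{C(G),G\}-\E g\{C(T),T\}$ from above as required. Replacing $g$ by $1-g$ gives the other direction.
\end{proof}

\section{Proof of the results in Section \ref{sec:main}}

We first represent the estimator exactly. On $\cE_N$ and for $\theta\in\Theta_0$,
\begin{equation}\label{eq:hess}
\|\nabla^2\cL_N(\theta)-W\|\le K\delta+K\|\theta-\theta_0\|\le1/(2K).
\end{equation}
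So $\cL_N$ has a unique minimiser $\hth_N$ over $\Theta_0$, and $\cL_N(\hth_N)\le\cL_N(\theta_0)$ gives $\|\hth_N-\theta_0\|\le4K^2\delta<1/(K\bar p^{1/2})$. Thus $\hth_N$ is a strict local minimiser over $\cC$. Outside $\cE_N$ set $\hth_N=\theta_0$. Define
\begin{gather*}
e(\theta;x)=-V^{-1/2}\{\nabla\ell(\theta;x)-\nabla\ell(\theta_0;x)-W(\theta-\theta_0)\},\qquad R_N=\sum_{i\le N}e(\hth_N;X_i),\\
T_N=\frac{\sqrt n}{N}\Big(\sum_{i\le N}\eta_i+R_N\Big),\qquad Y_N=\sqrt n(\hth_N-\theta_0).
\end{gather*}
By \eqref{eq:hess}, $\|R_N\|\lesssim\bar p$ everywhere. Since $\sqrt n\nabla\cL_N(\hth_N)=WY_N-V^{1/2}T_N$, the optimality conditions give
\begin{equation}\label{eq:exact}
Y_N=\Pi(T_N)\quad\text{on }\cE_N .
\end{equation}
Assumption \ref{as}(b) gives
\begin{equation}\label{eq:e}
\|e(\theta;X)-e(\theta';X)\|_{L^6}\lesssim p^{1/2}\|\theta-\theta'\|\qquad(\theta,\theta'\in\Theta_0).
\end{equation}

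We shall use Theorem 1 of \citet{bonis}. For independent, identically distributed, centred $\eta_i$ with identity covariance and finite fourth moments, it provides a coupling with
\[
\|S-G\|_{L^2}\le14p^{1/4}n^{-1/2}\big\|\E(\eta_1\eta_1^\top\|\eta_1\|^2)\big\|_\Fr^{1/2}.
\]
Under Assumption \ref{as}(a) the right-hand side is $O(\eps)$.

Let $\cF_i=\sigma(X_1,\ldots,X_i)$ and $\Delta=R_n-R_{n-1}$. Part (i) below is a leave-one-out bound of the kind used by \citet{shaozhang}. By itself it would lose a factor $\log n$ in Theorem \ref{thm:main}; part (ii) removes that factor.

\begin{lemma}\label{lem:loo}
(i) $\|\Delta\|_{L^6}\lesssim\eps$.

(ii) Let $n/2\le m<n$ and $\tau^2=(n-m)/n+1/\bar p$. There is a function $\Delta_m$ of $X_1,\ldots,X_m$ and $X_n$ such that $\|\Delta-\Delta_m\|_{L^2}\lesssim\eps\tau^{1/3}$.
\end{lemma}

\begin{proof}
Let $v=T_n-T_{n-1}$. On $\cE_n\cap\cE_{n-1}$ we have $\|T_{n-1}\|\lesssim\bar p^{1/2}$ and
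\begin{equation}\label{eq:v}
\sqrt n\,v=\eta_n+\Delta-n^{-1/2}T_{n-1},\qquad \Delta=\Gamma\sqrt n(Y_n-Y_{n-1})+e(\hth_{n-1};X_n).
\end{equation}
Here $\Gamma$ is the average of $-V^{-1/2}(\nabla^2\cL_n-W)$ over the segment from $\hth_{n-1}$ to $\hth_n$, so $\|\Gamma\|\lesssim\delta$. By \eqref{eq:exact},
\[
\|\Delta\|\lesssim\delta(\|\eta_n\|+\|\Delta\|+\delta)+\|e(\hth_{n-1};X_n)\| .
\]
The term $\delta\|\Delta\|$ can be absorbed on the left. Since $\hth_{n-1}$ is independent of $X_n$, \eqref{eq:e} bounds the $L^6$ norm on this event by $O(\delta p^{1/2})$. The complement contributes $O(\bar pn^{-1/2})$. This proves (i).

For (ii), note that $\delta\le\tau\le1$. The linear part of $T_N-S$ has second moment $p(n-N)/N$, so
\begin{equation}\label{eq:TS}
\|T_N-S\|_{L^2}\lesssim\bar p^{1/2}\tau\qquad(m\le N\le n).
\end{equation}
Let $C=C(T_m)$, and let $A$ be the linear map $s\mapsto(M_Cs)^{C\cup U}$. Define
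\[
\Gamma_m=-V^{-1/2}[\E\{\nabla^2\cL_n(\hth_m)\mid\cF_m\}-W]\one_{\cE_m},\qquad \Delta_m=\Gamma_mA\eta_n+e(\hth_m;X_n).
\]
We have $\|\Gamma_m\|\lesssim p^{1/2}$, so $\|\Delta-\Delta_m\|_{L^6}\lesssim\bar p$. The complement of $\cE=\cE_m\cap\cE_{n-1}\cap\cE_n$ therefore contributes $O(\bar p/n)=O(\eps\tau)$ to the $L^2$ norm. On $\cE$,
\[
\Delta-\Delta_m=\{e(\hth_{n-1};X_n)-e(\hth_m;X_n)\}+(\Gamma-\Gamma_m)A\eta_n+\Gamma\{\sqrt n(Y_n-Y_{n-1})-A\eta_n\}.
\]
We bound the three terms in $L^2$ on $\cE$. By \eqref{eq:exact} and \eqref{eq:TS}, the variable $\|\hth_N-\hth_m\|\one_{\cE_N\cap\cE_m}$ has $L^2$ norm $O(\delta\tau)$. As it is bounded by $O(\delta)$, it has $L^4$ norm $O(\delta\tau^{1/2})$. Conditioning on $\cF_{n-1}$ and using \eqref{eq:e}, the first term is $O(\eps\tau)$.

In the second term, replacing the average that defines $\Gamma$ by the value at $\hth_m$ costs $O(\delta\tau^{1/2}\|\eta_n\|_{L^4})=O(\eps\tau^{1/2})$. What remains is $-V^{-1/2}n^{-1}\sum_{m<i\le n}\Xi_iA\eta_n$, where $\Xi_i$ is $\nabla^2\ell(\hth_m;X_i)$ centred given $\cF_m$. Given $\cF_m$ and $X_n$, the summands with $i<n$ are independent and centred. By Assumption \ref{as}(b) they contribute $O\{p(n-m)^{1/2}/n\}=O(\eps\tau)$. The same assumption shows that $\|\Xi_n\|_\Fr$ has $L^4$ norm $O(p)$, so the last summand contributes $O(p^{3/2}/n)=O(\eps\tau)$.

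For the third term put $t=\tau^{2/3}$ and
\[
J=\{j\in B:\ |z_j(T_m)|\le2t\ \text{ or }\ |z_j(T_{n-1})-z_j(T_m)|>t\}.
\]
This set is $\cF_{n-1}$-measurable. Take $G$ from Bonis's coupling. If $j\in J$, then either $|z_j(G)|\le3t$, or one of $|z_j(T_m)-z_j(G)|$ and $|z_j(T_{n-1})-z_j(T_m)|$ exceeds $t$. Lemma \ref{lem:geo}(i), (iii) and \eqref{eq:TS} give
\[
\E|J|\lesssim pt+\bar p\tau^2/t^2\lesssim\bar p\tau^{2/3}.
\]
Take $P$ and $Q$ from Lemma \ref{lem:geo}(ii). For $j\in B\setminus J$, the coordinate $z_j(T_{n-1})$ has the sign of $z_j(T_m)$ and modulus greater than $t$. If $L\|v\|\le t$, the lemma gives $\Pi(T_{n-1}+Qv)=\Pi(T_{n-1})+AQv$. Whether or not $L\|v\|\le t$, it follows that
\[
\|Y_n-Y_{n-1}-Av\|\lesssim\|Pv\|+\|v\|^2/t .
\]
Now $\E\|P\eta_n\|^2=\E|J|$. By \eqref{eq:v} and part (i), the third term is at most a constant times
\[
\delta\{(\E|J|)^{1/2}+\eps+\bar p^{1/2}\delta/t\}\lesssim\delta\bar p^{1/2}\tau^{1/3}=\eps\tau^{1/3}.\qedhere
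\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Regard $R_n$ as a function of the sample, and define the random functions
\[
\varphi_n(x)=R_n(X_1,\ldots,X_{n-1},x)-\E(R_n\mid\cF_{n-1}),\qquad \varphi_i(x)=\E\{\varphi_n(x)\mid\cF_{i-1}\}.
\]
Because $R_n$ is symmetric, $\E(R_n\mid\cF_i)-\E(R_n\mid\cF_{i-1})=\varphi_i(X_i)$. Hence
\[
T_n=t_0+n^{-1/2}\sum_{i\le n}\{\eta_i+\varphi_i(X_i)\},\qquad t_0=n^{-1/2}\E R_n,\qquad\|t_0\|\lesssim\eps .
\]
Let $|\varphi|_q$ denote the $L^q$ norm of a function under the law of $X$. The sequence $(\varphi_i)$ is itself a martingale, and $\varphi_n(X_n)=\Delta-\E(\Delta\mid\cF_{n-1})$. Let $i^*$ be the first $i$ with $|\varphi_i|_6>1/4$, or $n+1$ if there is none. Doob's inequality and Lemma \ref{lem:loo}(i) give $\pr(i^*\le n)\lesssim\eps^6$.

The variable $\varphi_{m+1}(X_n)$ is the $L^2$ projection of $\varphi_n(X_n)$ onto functions of $X_1,\ldots,X_m,X_n$. Comparing it with $\Delta_m-\E(\Delta_m\mid\cF_{n-1})$, which is such a function, we obtain
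\begin{equation}\label{eq:holder}
(\E|\varphi_n-\varphi_{m+1}|_2^2)^{1/2}\lesssim\eps\{(n-m)/n+1/\bar p\}^{1/6}.
\end{equation}
For $m<n/2$ the same bound follows from Lemma \ref{lem:loo}(i).

Put $\zeta_i=\eta_i+\varphi_i(X_i)\one(i<i^*)$. The event $\{i<i^*\}$ belongs to $\cF_{i-1}$. So $\zeta_i$ is conditionally regular, and $V_i$ has eigenvalues in $[9/16,25/16]$. Bessel's inequality gives $\|\E\eta_1\varphi(X_1)^\top\|_\Fr\le|\varphi|_2$ for every function $\varphi$. Therefore
\[
\|V_i-I\|_\Fr\le3|\varphi_i|_2,\qquad\|V_i-V_j\|_\Fr\le3|\varphi_i-\varphi_j|_2\qquad(i,j<i^*).
\]
Divide the indices into the blocks $\{i:2^s\le n-i+1<2^{s+1}\}$. For $i<i^*$ let $\Omega_i=V_j$, where $j$ is the smallest index in the block of $i$. For $i\ge i^*$ let $\Omega_i=V_i=I$. Then $\Omega_i$ changes only at the start of a block or at $i^*$. By \eqref{eq:holder} and \eqref{eq:log}, the sum in Proposition \ref{prop:mart} is at most a constant times
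\[
\eps+\pr(i^*\le n)+\eps\sum_{s:\,1\le2^s\le n}(2^s/n+1/\bar p)^{1/6}\lesssim\eps\log(1/\eps).
\]
Apply the proposition to $(C,y)\mapsto g\{C,\Pi(y)\}$ with $g\in\mathcal G$. Its vector $T$ equals $T_n$ unless $i^*\le n$. On $\cE_n\cap\{\hth\in\Theta_0\}$ we have $\hth=\hth_n$, so \eqref{eq:exact} gives $\sqrt n(\hth-\theta_0)=\Pi(T_n)$ and $\hC=C(T_n)$. This proves the bound.

For a convex loss, a strict local minimiser is the unique global minimiser, so $\pr(\hth\notin\Theta_0)\le Kn^{-3}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Taking $g$ free of $y$ shows that the sum in \eqref{eq:weights} is at most $2D_n$. Give pairs $(C,y)$ and $(C',y')$ the distance $1$ if $C\ne C'$, and $\min(1,\|y-y'\|)$ otherwise. Up to additive constants, $\mathcal G$ is the class of $1$-Lipschitz functions for this metric. Kantorovich--Rubinstein duality gives a coupling with expected distance $D_n$, and the gluing lemma realises it with $G$ on an extension of the probability space.
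\end{proof}

\section{Proof of the results in Section \ref{sec:sharp}}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The Hessian of \eqref{eq:family} is nonrandom, and it is bounded and Lipschitz on the unit ball with absolute constants. The vector $X$ is centred and sub-Gaussian with an absolute constant, and $W=V$ has eigenvalues $1$ and $2$. This verifies Assumption \ref{as}.

The coordinates in $U$ decouple, so take $p=b$, in which case $W=I+aa^\top$. Write $x=\sqrt n\,\bar X=\gamma a+sZ$, where $\gamma=\sqrt n\,\bar\omega$, $s^2=1+\bar\omega/2$, and $Z$ is standard normal and independent of $\gamma$. Define the nondecreasing functions
\[
h_1(w)=\sum_ja_j(Z_j+wa_j)_+,\qquad h_2(w)=\sum_ja_j\one(Z_j+wa_j>0).
\]
As $\sum_ja_j=0$, the pair $\{h_1(0),h_2(0)\}$ has a centred normal limit. Computing means and variances gives
\begin{equation}\label{eq:lin}
h_1(w)=h_1(0)+w/2+o_p(1),\qquad h_2(w)=h_2(0)+(2\pi)^{-1/2}w+o_p(1).
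\end{equation}
By monotonicity this holds uniformly on compact sets. Let
\[
h(u)=u-a^\top(x-ua)_+=u-sh_1\{(\gamma-u)/s\}.
\]
Its slope lies in $[1,2]$, so it has a unique zero $u_0$, and $u_0=O_p(1)$. The optimality conditions for the quadratic problem give $\Pi(S)=(x-u_0a)_+$.

For the likelihood put $t=\tanh(a^\top\hth+\|\hth\|^2/4)$ and $u=\sqrt n\,t$. Since $\cL_n(\hth)\le0$, we have $\|\hth\|\le2\|\bar X\|$, and so $t=o_p(1)$. The optimality conditions now give $\sqrt n\,\hth=(x-ua)_+/(1+t/2)$. Substituting this in the definition of $t$,
\[
h(u)=O(|ut|)+\{1+o_p(1)\}\,\|(x-ua)_+\|^2/(4\sqrt n).
\]
Now $\|x_+\|^2=\{1+o_p(1)\}b/2$ and $u^2/\sqrt n=|ut|$. It follows first that $u=O_p(1)$, and then that
\begin{equation}\label{eq:shift}
h(u)=\{1+o_p(1)\}\,b/(8\sqrt n).
\end{equation}

(i) By \eqref{eq:lin} and \eqref{eq:shift}, $\gamma-u=\frac23\{\gamma-h_1(0)-\kappa/8\}+o_p(1)$. Hence
\[
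\sum_{j\in\hC}a_j=h_2\{(\gamma-u)/s\}=h_2(0)+\tfrac23(2\pi)^{-1/2}\{\gamma-h_1(0)-\kappa/8\}+o_p(1).
\]
For $C(G)$ the same calculation applies with $\gamma\sim N(0,1)$, $s=1$ and $u=u_0$, and gives this expression without the term in $\kappa$. The two limits are normal with different means. So the total variation distance between the laws of $\hC$ and $C(G)$ stays away from zero.

(ii) By \eqref{eq:shift}, $u-u_0\ge b/(17\sqrt n)$ with probability tending to one. The two faces differ if some $x_j/a_j$ lies in $(u_0,u)$. Fix $R>0$ and cover $[-R,R]$ by $O(\sqrt n)$ adjacent intervals of length $b/(40\sqrt n)$. Given $\gamma$, the $x_j/a_j$ are independent $N(\gamma,s^2b)$ variables. If $|\gamma|\le R$, each interval contains none of them with probability at most $\exp(-c_Rb^{3/2}/\sqrt n)\le\exp(-c_R\log^{3/2}n)$. A union bound shows that every interval is occupied with probability tending to one. Since $\gamma$, $u_0$ and $u$ are $O_p(1)$, letting $R\to\infty$ completes the proof.
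\end{proof}

\section{Proof of the results in Sections \ref{sec:lr} and \ref{sec:ex}}

\begin{proof}[Proof of Corollary \ref{cor:lr}]
Work on $\cE_n$. If $\theta_B=0$, complementarity gives $\nabla\cL_n(\hth)^\top(\theta-\hth)=0$. If also $\|\theta-\theta_0\|\lesssim\delta$, then \eqref{eq:hess} gives
\[
2\{\cL_n(\theta)-\cL_n(\hth)\}=\{1+O(\delta)\}(\theta-\hth)^\top W(\theta-\hth).
\]
The minimisers over $\{\theta_B=0\}$ of $\cL_n$ and of this quadratic form both lie within $O(\delta)$ of $\theta_0$. Hence $LR^{1/2}=(Y_{n,B}^\top W_{B|U}Y_{n,B})^{1/2}+O(\eps)$.

By Corollary \ref{cor:main} there is a sequence $h\to0$ such that $\hC=C(G)$ and $|LR^{1/2}-\Lambda|\le h$ with probability tending to one. Both statistics vanish on the face $\emptyset$. It therefore suffices to show that $\pr(\Lambda>0,\ |\Lambda-s_{C(G)}|\le h)\to0$ uniformly over families of numbers $(s_C)$.

Eliminating the coordinates in $U$, the vector $\Pi_B(G)$ minimises $y^\top W_{B|U}y/2-y^\top w$ over $y\ge0$. Here $w=AZ$ with $Z\sim N(0,I_b)$ and $\|A\|+\|A^{-1}\|\lesssim1$. Both $C(G)$ and $\Lambda/\|Z\|$ depend only on the direction of $Z$. The radius $\|Z\|$ is independent of the direction, and its density is bounded by an absolute constant. The probability in question is thus at most a constant times $\E\{\min(1,h\|Z\|/\Lambda)\one(\Lambda>0)\}$.

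Finally, $\Lambda=\max\{y^\top w:y\ge0,\ y^\top W_{B|U}y\le1\}$ is comparable to $\|w_+\|$. So it is enough that $\one(w_+\ne0)\|Z\|/\|w_+\|$ be tight. Along subsequences with $b$ bounded, this holds because each $w_j$ has a bounded density. If $b\to\infty$, it holds because $\|w_+\|$ has mean $\gtrsim b^{1/2}$ and variance $O(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Constants here depend on the bounds stated in Section \ref{sec:ex}.

\emph{Regression.} Parts (a) and (b) follow from H\"older's inequality. The first two bounds in (c) follow from Bernstein's inequality on a $1/4$-net of the sphere with at most $9^p$ points. The Lipschitz constant of $\nabla^2\cL_N$ is at most a multiple of $\sup_{\|u\|=1}N^{-1}\sum_i|x_i^\top u|^3$. The function of $u$ is the cube of a seminorm, so it is enough to bound it on the net. With probability at least $1-n^{-3}$, all the $|x_i^\top u|$ with $u$ in the net are $O(\bar p^{1/2})$. After truncation at this level the summands have bounded mean and sub-exponential norm $O(\bar p^{1/2})$. Bernstein's inequality then bounds the average by $O(1+\bar p^{1/2}\delta)=O(1)$, with the required probability.

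\emph{Graphical model.} The matrices $W$ and $V$ are diagonal. Both have entry $\mu_v$ for $\alpha_v$, and their entries for $\phi_{vw}$ are $2\mu_v\mu_w$ and $4\mu_v\mu_w$. Each projection of the score is a multilinear polynomial of degree two in the independent variables $X^v-\mu_v$. Its moments of any fixed order are therefore controlled by its variance, which gives (a).

Let $\widetilde X=(1,X-\mu)$. Up to signs, the nonzero part of $x_v$ is a subvector of $\widetilde X$, and each parameter occurs in at most two of the $x_v$. On $\Theta_0$ we have $\exp(x_v^\top\theta)\lesssim\omega=\exp(2\|\widetilde X\|_1/d)$, and $\omega$ has bounded moments of every fixed order by Jensen's inequality. Thus $\|\nabla^2\ell(\theta;X)u\|^2\lesssim\omega^2\|\widetilde X\|^2\sum_v(x_v^\top u)^2$, which gives (b).

Write $\E_N$ for the sample mean. Then $\|\nabla^2\cL_N(\theta_0)-W\|\lesssim\|(\E_N-\E)\widetilde X^{\otimes2}\|_\Fr$, and the Lipschitz constant of $\nabla^2\cL_N$ is at most a multiple of
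\[
\sup_{\|u\|=1}\E_N(\omega|u^\top\widetilde X|^3)\lesssim1+\E_N\omega^4+\|(\E_N-\E)\widetilde X^{\otimes4}\|_\Fr .
\]
We use the Fuk--Nagaev inequality of \citet{einmahl}. For independent copies $Y_i$ of a centred Euclidean vector $Y$ with $v^2=\|\operatorname{var}Y\|$, and all $t>0$, it gives
\[
\pr\Big(\Big\|\sum_{i\le N}Y_i\Big\|\ge2\E\Big\|\sum_{i\le N}Y_i\Big\|+t\Big)\le\exp\{-t^2/(3Nv^2)\}+cN\,\E\|Y\|^8/t^8,
\]
with $c$ absolute. For the score and for the centred $\widetilde X^{\otimes2}$ we have $v\lesssim1$ and $\|Y\|_{L^8}\lesssim d$; take $t$ to be a large multiple of $(N\bar p)^{1/2}$. For the centred $\widetilde X^{\otimes4}$ we have $\|Y\|_{L^8}\lesssim d^2$ and $v^2\le\{\E(\widetilde X_1^\top\widetilde X_2)^8\}^{1/2}\lesssim d^2$. For this vector and for $\omega^4$, take $t=N$. Since $d^2\lesssim n^{1/2}$, each exceptional probability is $O(n^{-3})$, and (c) follows.
\end{proof}

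\end{document}
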